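# The Approximation Threshold of k-Anonymity Is (1+o(1)) ln k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table is k-anonymous if each record is identical to at least k−1 others. Park and Shim showed that the number of cells suppressed to achieve this can be approximated within $2(1+\ln 2k)$ by a greedy algorithm on closed frequent itemsets.

In this paper, we show that for large k this ratio can be halved and, unless P = NP, its leading constant can be reduced no further in polynomial time. We first construct tables on which their algorithm has ratio $(2-o(1))\ln k$. We next give a deterministic algorithm with ratio $\ln k+O(\ln^{2/3}k)$, which runs in time polynomial in the table size and the number of closed frequent itemsets. Finally, we prove that for every $\varepsilon>0$ and every sufficiently large fixed k, the ratio $(1-\varepsilon)\ln k$ is NP-hard to achieve. With an unrestricted alphabet, this holds for every fixed number $m\ge k^C$ of attributes, where C is an absolute constant.

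**Keywords:** anonymity, suppression, frequent itemsets, hardness of approximation

## 1. INTRODUCTION

Deleting names from a table does not hide the people in it, because a combination of ordinary attributes may single out a record. One remedy is to replace cells by ∗ until every record coincides with k−1 others. For instance, (nurse, Oslo) and (nurse, Bergen) become 2-anonymous when both are published as (nurse, ∗). Each ∗ loses information, so we want as few as possible.

The ratio $2(1+\ln 2k)$ of Park and Shim [19] has two sources. The logarithm comes from covering the records greedily. The factor 2 comes from turning the cover into a partition, where a group may contain 2k−1 records although only k were accounted for. We ask which of these losses is necessary. Our contributions are as follows:

- **A tight example.** Their algorithm APPROX-CF can suffer both losses at once, so its worst-case ratio is $(2+o(1))\ln k$ (Theorem 3.2).
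- **Removal of the factor 2.** The same itemsets suffice for the ratio $\ln k+O(\ln^{2/3}k)$. This ratio is attainable in polynomial time when k is fixed, or when the number of attributes is at most logarithmic in the number of records (Theorem 4.4).
- **A matching lower bound.** For large fixed k, the ratio $(1-\varepsilon)\ln k$ is NP-hard to achieve on tables with any fixed number $m\ge k^C$ of attributes and an unrestricted alphabet (Theorem 6.4). Such tables have only linearly many frequent itemsets, so faster itemset mining cannot help.

## 2. RELATED WORK

We first review algorithms and then lower bounds.

Meyerson and Williams [17] obtained the ratio $O(k\log k)$, and Aggarwal et al. [1] obtained $O(k)$. Logarithmic ratios are due to Park and Shim [19] and to Gionis and Tassa [11]. Kenig and Tassa [13] extended the itemset method to generalization. We know of no earlier guarantee with leading constant below 2.

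The problem is APX-hard for binary tables [4] and for three attributes [5], and we know of no earlier lower bound that grows with k. Chakaravarthy, Pandit and Sabharwal [5] solve it exactly when both the alphabet and the number of attributes are fixed. They also ask whether a single constant ratio is attainable for all fixed m. Theorem 6.4 implies that it is not, unless P = NP.

Our algorithm rounds a relaxation of the facility location formulation in [5]. It uses filtering [15] and the shifting argument of tour partitioning [12].

Our lower bound builds on the set cover reductions of Lund and Yannakakis [16] and Feige [8], which Trevisan [22] adapted to sets of bounded size. We exploit the symmetry of 3-colorings as Feige et al. [9] did for the domatic number. The closest result in spirit is Sandeep's embedding of set cover into vector bin packing of fixed dimension [21].

## 3. PRELIMINARIES

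### 3.1 Definitions

A table T has $n\ge k$ records and m attributes. Equal records count as distinct elements. Throughout, $\tau=\ln k$. Other symbols are local to their sections unless stated otherwise.

**DEFINITION 3.1:** *The length $a(S)$ of a set S of records is the number of attributes that are not constant on S. A partition of T into groups of at least k records costs $\sum_S|S|a(S)$, and OPT is the minimum cost.*

Splitting a group never increases the cost, so some optimal partition has all sizes in $[k,2k-1]$. We repeatedly use
$$a(X\cup Y)\le a(X)+a(Y)\quad\text{whenever }X\cap Y\ne\emptyset .$$

The *closure* of X consists of all records that agree with X on the attributes constant on X. It has the same length as X. Let $F_{CF}$ be the family of closures of sets with at least k records. Its members are T and the supporting sets of the closed frequent itemsets, so $|F_{CF}|\le 2^mn$.

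### 3.2 The 2(1+ln 2k)-Approximation

APPROX-CF [19] repeatedly chooses $S\in F_{CF}$ minimizing $a(S)/\min\{u(S),2k-1\}$, where $u(S)>0$ counts the uncovered records of S. It adds S to the cover, trimming it first if $|S|\ge2k$. It then removes overlaps by deleting shared records or merging intersecting sets, keeping all sizes at least k.

**THEOREM 3.2:** *For $k\ge3$ and $m\ge2$, there is a table on which APPROX-CF has ratio at least $(2-1/k)(1-1/m)\ln(k/m)$. For $m=\lceil\ln k\rceil$, this is $(2-o(1))\ln k$.*

**Proof:** Put $R_1=k$, $n_j=\lfloor R_j/m\rfloor+1$ and $R_{j+1}=R_j-n_j$, stopping when $R_{s+1}=0$. Since $R_{j+1}+m\ge(1-1/m)(R_j+m)$, we have $s\ge(m-1)\ln(k/m)$.

Let $S_j$ consist of $n_j<k$ *rare* records $(j,j,\dots,j)$ and $2k-1-n_j\ge k$ *common* records $(-j,j,\dots,j)$. Let T be the union of the $S_j$. Grouping the k rare records together shows $OPT\le km$.

The members of $F_{CF}$ are the classes of common records, the sets $S_j$, and T. Their lengths are 0, 1 and m. The algorithm first covers the common records. Since $1/n_j<m/R_j$, it then selects all the $S_j$ in order of nonincreasing $n_j$. These sets are disjoint and too small to split, so each ends as one group. The cost is $s(2k-1)$. ∎

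### 3.3 Known Tools

The lower bound uses four published results.

**Label cover [2, 8, 20].** An instance is a simple biregular bipartite graph with a set of allowed label pairs on each edge. For every $0<\delta<1/2$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a δ fraction of the edges. Degrees and label sets have size $(1/\delta)^{O(1)}$.

**Parallel repetition [20].** If a two-prover game has bounded answer sets and value bounded away from 1, its r-fold repetition has value $2^{-\Omega(r)}$.

**Proofs of proximity [3, 7].** A circuit can be transformed in polynomial time into a list of Boolean constraints of bounded arity on its input and auxiliary variables. Every accepted input extends to an assignment satisfying all of them. If an input has relative distance at least 1/40 from every accepted input, every extension violates at least a fixed positive fraction.

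**Entropy inequalities [6, 14].** Let P be a finite set of strings of equal length. Call $y\in P$ *A-isolated* if no other member agrees with y outside the coordinate set A. Applied to a uniform member of P, the inequalities of Shearer and Han give:

- (E1) If A contains each coordinate with probability ρ, the expected number of members that are not A-isolated is at most $\rho|P|\log_2|P|$.
- (E2) There are at most $|P|\log_2|P|$ pairs $(y,i)$ such that y is not $\{i\}$-isolated.

## 4. APPROX-LP: (1+o(1)) ln k-APPROXIMATION

Let $\mathcal F$ be a family of sets of at least k records. Assume that every X with $k\le|X|\le2k$ lies in a member of the same length. We may take $F_{CF}$, or all sets with sizes in $[k,2k]$.

We will arrange that almost all of the cost falls on groups of exactly k records. Put $M=\max\{4,\lceil\tau^{1/3}\rceil\}$. We first solve the following linear program, with variables for $S\in\mathcal F$ and $v\in S$:
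$$\min\sum_{v,S}a(S)x_{vS}\quad\text{s.t.}\quad\sum_{S\ni v}x_{vS}=1,\quad\sum_{v\in S}x_{vS}\ge ky_S,\quad0\le x_{vS}\le y_S\le1 .$$
An optimal partition gives a feasible solution. Hence, with $c_v=\sum_Sa(S)x_{vS}$,
$$k\sum_Sa(S)y_S\le\sum_vc_v\le OPT.\tag{1}$$

### 4.1 Cores and Cramped Sets

Scan $\mathcal F$ by increasing length. While the current set has k unused records, make k of them a *core*. The cores are disjoint. Every $S\in\mathcal F$ meets a core of length at most $a(S)$, and we fix one as its *home*. If $|S|\ge2k$, then S meets two such cores.

**DEFINITION 4.1:** *A set $S\in\mathcal F$ is roomy if it lies in a set $S^+$ with $|S^+|\ge2k$ and $a(S^+)\le4a(S)$. Otherwise it is cramped. Let $\mu_v$ be the sum of $x_{vS}$ over cramped S. A record v is local if $\mu_v\ge1/M$.*

By the assumption on $\mathcal F$, we can take $S^+\in\mathcal F$.

Two intersecting cramped sets have the same home. Otherwise, their union with the two homes would show that the longer set is roomy. Thus each local record has a well-defined home. Let $L_C$ be the set of local records with home C. Put $\lambda_C=a(C\cup L_C)$ if $L_C\ne\emptyset$, and $\lambda_C=0$ otherwise.

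**LEMMA 4.2:** *We have $|L_C|\le6Mk$ for every core C, and $\sum_C\lambda_C\le2M\cdot OPT/k$.*

**Proof:** Let $\mathcal F_C$ be the cramped sets with home C, and let Y be their total y-value. Summing over the records they cover gives $kY\le\sum_v\mu_v\le2kY$.

Suppose $Y>3$, and draw three members independently with probabilities $y_S/Y$. Each contains v with probability at least $\mu_v/Y$. Their union therefore has expected size at least
$$\sum_v3(\mu_v/Y)(1-\mu_v/Y)\ge3k(1-1/Y)>2k .$$
All three meet C, so for some outcome the longest is roomy, a contradiction. Thus $Y\le3$ and $|L_C|\le6Mk$.

Now let $L_C\ne\emptyset$ and $A=\sum_{S\in\mathcal F_C}a(S)y_S$. Since $Y\ge1/M$, we have $a(C)\le MA$. Consider an attribute that is constant on C and has another value in some $v\in L_C$. It varies on every cramped set containing v, and these sets have total y-value at least 1/M. So there are at most MA such attributes. Hence $\lambda_C\le2MA$, and (1) finishes the proof. ∎

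### 4.2 Covering the Other Records Many Times

For a nonlocal record v, let $\mathcal F_v$ consist of the roomy sets $S\ni v$ with $a(S)\le Mc_v$. By Markov's inequality, their total y-value is at least $1-2/M$.

**LEMMA 4.3:** *In polynomial time we can find a multiset $\mathcal K$ of sets that has at least M members in each $\mathcal F_v$ and has total length $W\le(\tau+O(\tau^{2/3}))\,OPT/k$.*

**Proof:** Put $t=\lceil(\tau+M\ln M)/(1-3/M)\rceil$. Make t copies of each roomy S, and keep each independently with probability $y_S$. If $N_v$ counts the kept copies in $\mathcal F_v$, then
$$E[M^{M-N_v}]\le M^Me^{-t(1-1/M)(1-2/M)}\le1/k .$$
Whenever $N_v<M$, add M copies of a member of $\mathcal F_v$. The resulting length is at most
$$\sum_{\text{kept }S}a(S)+\sum_vM^2c_vM^{M-N_v}.$$
By (1), this expression has expectation at most $(t+M^2)OPT/k$. Its conditional expectations are sums of explicit products. We can therefore fix the random choices one at a time without increasing the expectation. ∎

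### 4.3 Forming Groups of Exactly k Records

The algorithm finishes with four steps.

1. **Bundles.** Scan the nonlocal records by increasing $c_v$. If no set in an existing bundle contains v, form a new *bundle* from M members of $\mathcal K$ in $\mathcal F_v$, and call its shortest member its *head*. In either case, assign v to a bundled set containing it.
2. **Hubs.** Scan the heads R by increasing length. Choose two cores $C,C'$ that meet $R^+$ and have length at most $4a(R)$. Call $R^+\cup C\cup C'$ the *link* of R. If neither core is already in a hub, make $C\cup C'$ a *hub*. Attach the link to a hub containing C or $C'$.
3. **Exact groups.** Reserve the records of every core that lies in a hub or has $L_C\ne\emptyset$. Each hub is the root of a tree whose children are its links and whose leaves are the members of their bundles. List the unreserved records assigned to these leaves in depth-first order. Append fewer than k records of the hub to make the count divisible by k. Cut the list cyclically into groups of k, using the best of the k shifts.
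4. **Other groups.** The rest of each hub forms a group, and so does each reserved core outside the hubs. The unreserved records of $L_C$ form their own group if there are at least k of them. Otherwise they join the group formed from C or its hub.

Every record is placed once, and every group has at least k records.

**THEOREM 4.4:** *APPROX-LP is deterministic, has ratio $\ln k+O(\ln^{2/3}k)$, and runs in time polynomial in n, m and $|\mathcal F|$. In particular, this ratio is attainable in polynomial time if k is fixed or $m=O(\log n)$.*

**Proof:** No copy in $\mathcal K$ belongs to two bundles, so the heads have total length at most W/M. The link of R and its hub each have length at most $12a(R)$. Thus the links have total length at most 12W/M, and so do the hubs.

Define the *depth* of a listed record as the total length of the sets on its path to the root. For an appended record, this path is just the hub. For an assigned record v, all members of its bundle have length at most $Mc_v$, by the scanning order. Its depth is therefore at most $25Mc_v$.

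Each tree node intersects its parent. Hence the length of an exact group is at most the total length of the nodes on its records' paths. The records below a node form an interval of the list. The number of groups meeting this interval is at most one plus the number starting in it.

It follows that the total length of the exact groups is at most the total length of the nodes plus the depths of the starting records. Each record is a starting record in one of the k shifts. So Step 3 costs at most
$$kW(1+36/M)+25M\cdot OPT .$$

In Step 4, a group formed from a hub or core has fewer than 4k records. Its length is at most $a(H)+\lambda_C+\lambda_{C'}$ for a hub $H=C\cup C'$, and at most $\lambda_C$ for a core C. By Lemma 4.2, Step 4 costs at most
$$48kW/M+(6M+4)\,2M\cdot OPT .$$
The total is $kW(1+84/M)+O(M^2)OPT$, and Lemma 4.3 gives the ratio. All steps take polynomial time. ∎

## 5. HARD GRAPHS WITH SHORT NAMES

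With a fixed number of attributes, we cannot give each part of a hard instance its own columns. We need hard graphs whose vertices have short names, with neighbors named almost alike and only boundedly many names close together.

**DEFINITION 5.1:** *An $(L,m_0,B)$-naming of a graph gives each vertex a record with $m_0$ attributes. Adjacent vertices must differ in at most $m_0/L$ attributes, and every vertex set whose names have length at most $m_0/4$ must have at most B members.*

**THEOREM 5.2:** *There are constants Δ and $\gamma>0$ with the following property. For each integer $L\ge2$ there are $m_0=L^{O(1)}$ and $B=2^{L^{O(1)}}$ such that, given a loopless Δ-regular multigraph with an $(L,m_0,B)$-naming, it is NP-hard to distinguish these cases:*

- *YES: the graph is 3-colorable.*
- *NO: every assignment of three colors leaves at least a γ fraction of the edges monochromatic.*

The rest of this section proves the theorem. Put $\ell=2L$. We reduce from label cover, with δ to be chosen in terms of ℓ.

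### 5.1 Tokens

A token shows an edge in ℓ slots, and passes from one endpoint to the other one slot at a time.

Let $d_1$ and $d_\ell$ be the left and right degrees of the instance. Put $d_j=2$ for the *middle* indices $1<j<\ell$, and put $R=2d_1d_\ell$. A *token state* consists of:

- an edge $e=(u,v)$, with u on the left;
- a position $p\in\{1,\dots,\ell-1\}$;
- counters $\sigma_1,\dots,\sigma_\ell\in\mathbb Z_R$;
- a bit $\alpha_j$ for each middle j.

Number the edges at each vertex from 0. Let $\kappa_1$ and $\kappa_\ell$ be the numbers of e at u and at v. For middle j, let $\kappa_j$ be 1 if $j\le p$ and 0 otherwise.

Call j *enabled* if $p\in\{j-1,j\}$. Working in $\mathbb Z_{d_j}$, put $\psi_j=\kappa_j-\sigma_j$ if j is enabled, and $\psi_j=0$ otherwise. Put $\alpha_1=0$, $\alpha_\ell=\psi_\ell$ and $\beta_j=\psi_j-\alpha_j$.

*Slot j* shows the vertex v if $j\le p$, and u otherwise. It also shows $\sigma_j$, and $\alpha_{j+1}$ and $\beta_{j-1}$ when these indices exist.

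A *move at j* by $g\in\mathbb Z_R$ adds g to $\sigma_j$. If j is enabled, it also adds g to $\kappa_j$ modulo $d_j$. This changes the edge at u if $j=1$, changes the edge at v if $j=\ell$, and changes p within $\{j-1,j\}$ otherwise. If j+1 is a middle index, $\alpha_{j+1}$ is then adjusted to preserve $\beta_{j+1}$. The moves at j form an action of $\mathbb Z_R$.

**LEMMA 5.3:** *The states that agree with a given state outside slot j form its orbit under moves at j. The orbit has one state for each value of $\sigma_j$.*

**Proof:** A move at j preserves every $\psi_i$ with $i\ne j\pm1$. Changes in $\psi_{j-1}$ and $\psi_{j+1}$ are absorbed by $\beta_{j-1}$ and $\alpha_{j+1}$. So only slot j changes.

It remains to show that $\sigma_j$ and the other slots determine the state. The sides of the shown vertices tell us whether j is enabled. If it is not, slots p and p+1 are visible and give p and e. If it is, $\alpha_j+\beta_j+\sigma_j$ gives $\kappa_j$, which gives p and e together with the shown vertices. Now all $\psi_i$ are known, and so is at least one of each pair $\alpha_i,\beta_i$. ∎

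### 5.2 Configurations

Take $Q=64\cdot9^\ell\ell^4$ *registers*. We need a family $\mathcal M$ of $2^{O(\ell)}$ sets of ℓ registers with two properties. Any two members share at most one register, and every set of Q/2 registers contains a member.

The usual deletion argument supplies it. Draw $8Q3^\ell$ random ℓ-sets. By Chernoff's bound, with probability at least $1-(2/e)^Q$, every set of Q/2 registers contains at least 4Q of them. The expected number of pairs sharing two registers is at most Q/2. So some outcome has the first property and at most Q such pairs. Delete one set from each pair.

For N to be chosen, create a token $(M,i)$ for each $M\in\mathcal M$ and $i\in[N]$. Its j-th slot is placed at the j-th register of M.

A *configuration* specifies counters $\sigma_{c,i}\in\mathbb Z_R$ for all registers c, and a state for every token. The counter in the slot of $(M,i)$ at c must equal $\sigma_{c,i}$. A register shows its counters and all slots placed there.

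A *move at c* by $g\in\mathbb Z_R^N$ adds $g_i$ to $\sigma_{c,i}$. It also moves every token $(M,i)$ with $c\in M$ by $g_i$, at its slot in c. Only register c changes.

A *label* of a configuration assigns labels to u and v in each token. It is *valid* if all these pairs are allowed. Its *c-view* omits the entries for vertices that a move at c can replace. These are v for an enabled first slot at c, and u for an enabled last slot at c.

The *test* $(z,c,g)$ checks that z and the result of moving it by g at c have valid labels with the same c-view. If the label cover instance is satisfiable, all tests can be passed.

**LEMMA 5.4:** *For suitable $N=\ell^{O(1)}$ and $\delta=2^{-\ell^{O(1)}}$, if the instance has value at most δ, then every labeling fails more than a quarter of the tests.*

**Proof:** *Parameters.* A uniformly random move at a middle index j averages the probabilities of positions j−1 and j. Start from position 1. While position ℓ−1 has probability below $1/(2\ell)$, two adjacent probabilities differ by at least $1/(2\ell^2)$. Averaging them lowers the sum of squares by at least $1/(8\ell^4)$. So some fixed sequence of at most $8\ell^4$ middle indices leads to position ℓ−1 with probability at least $1/(2\ell)$.

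Prepend the index ℓ and append the index 1, obtaining $j_1,\dots,j_s$. Put
$$\eta=\frac1{2|\mathcal M|},\qquad\zeta=\eta^{s+1},\qquad N=\lceil2\ell^2\ln(2/\zeta)\rceil,\qquad\delta=\frac{\zeta}{4N}.$$

*A dense consistent set.* Suppose that at least 3/4 of the tests pass. For each c and each orbit of moves at c, select the most frequent c-view among valid labels, or any view if there are none. Call $(z,c)$ *good* if z has a valid label with the selected view.

A random test within an orbit compares two independent uniform members. Its passing probability is at most the fraction of good members. Hence at least 3/4 of the pairs are good. At least half of the configurations then have Q/2 good registers, which include a member of $\mathcal M$.

We can therefore fix $M\in\mathcal M$, and the contents of all registers outside M, so that the following holds. Among the remaining configurations, the set W of those good at every register of M has density $\eta'\ge\eta$.

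Every other member of $\mathcal M$ meets M at most once. By Lemma 5.3, the remaining configurations correspond bijectively to the N-tuples of states of the tokens $(M,i)$.

*A walk inside W.* Let $z_0$ be uniform among these configurations. Obtain $z_t$ from $z_{t-1}$ by a uniform move at the $j_t$-th register of M. Let $w_t(z)$ be the density of W in the orbit of z at that register.

Consider also the walk $z'_t$ that starts uniformly in W and always picks a uniform member of W in the orbit. Each $z'_t$ is uniform in W, so $E[1/w_t(z'_{t-1})]\le1/\eta'$. Jensen's inequality gives
$$\Pr[z_0,\dots,z_s\in W]=\eta'E\prod_tw_t(z'_{t-1})\ge\eta'\exp\sum_tE\ln w_t(z'_{t-1})\ge\zeta .$$

Say that a token *crosses* if its position is 1 in $z_0$ and ℓ−1 in $z_s$. The N tokens cross independently, each with probability at least $1/(2\ell^2)$. The probability that none crosses is at most ζ/2. So for some i, with probability at least $\zeta/(2N)$, the walk stays in W and token i crosses.

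*Decoding.* Condition only on the crossing of token i. Its first and last moves are not enabled, so its edge $e=(u,v)$ never changes. This edge is uniform.

Let ω record the states of the other N−1 tokens in $z_0$ and $z_s$. Let it also record the middle counters and middle bits of token i in both configurations, and the four elements
$$\sigma_1(z_0)-\kappa_1,\qquad\sigma_\ell(z_0),\qquad\sigma_1(z_s),\qquad\sigma_\ell(z_s)-\kappa_\ell$$
of $\mathbb Z_R$. The middle data evolve without reference to e, $\sigma_1$ or $\sigma_\ell$. Because of the first and last moves, the four counters displayed are uniform and independent of each other, of e and of the rest of ω. Thus ω is independent of e.

The orbit of $z_0$ at the first register of M is determined by $(u,\omega)$. Indeed, moving token i by $-\kappa_1$ gives edge number 0 at u and a counter recorded in ω. We give u the label it has for token i in the selected view of this orbit. In the same way, we label v from $(v,\omega)$, using the orbit of $z_s$ at the last register.

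If the walk stays in W, the label pair of token i is allowed and never changes, so these two labels satisfy e. Some fixed ω therefore satisfies at least a $\zeta/(2N)>\delta$ fraction of the edges, a contradiction. ∎

### 5.3 Names and Colors

**Naming the configurations.** Put $t=\lceil6\ell\ln Q\rceil$ and $m_0=\ell t$. By Chernoff's bound, there are words $w_c\in[\ell]^t$, one for each register, any two of which agree in at most $2t/\ell$ places. Attribute $(i,b)$ of a name lists the contents of all registers c with $w_c(i)=b$. A move then changes at most $m_0/\ell$ attributes.

By Cauchy–Schwarz, the number of attributes in which any ℓ given registers appear is at least
$$(\ell t)^2/(\ell t+2\ell t)=m_0/3.$$
So a set of configurations whose names have length at most $m_0/4$ varies in fewer than ℓ registers.

There are at most $R^{N\ell}$ choices for the counters in these registers. By Lemma 5.3, they determine every token with at most one varying slot. At most $N\ell^2$ tokens remain. Each has a fixed slot, and hence at most $R\ell2^\ell$ possible states. The set therefore has size $2^{\ell^{O(1)}}$.

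**Reduction to 3-coloring.** We apply standard reductions [7, 10, 18] and check that they respect the names.

Encode the label of each configuration by a binary linear code of constant rate and relative distance at least 1/10. For each test, apply a proof of proximity to the circuit that checks both encodings and the test. This circuit has size $2^{\ell^{O(1)}}$. Repeat constraints cyclically so that all lists have equal length, losing at most a factor 2 in the violated fraction.

If the nearest codewords fail a test, the input of its circuit has relative distance at least 1/40 from every accepted input. By Lemma 5.4, the resulting system is satisfiable in the YES case, while in the NO case a fixed fraction of it is always violated.

Replace each constraint by a coloring gadget of bounded size [10], with a terminal for each variable occurrence and its own reference terminal. Read an occurrence as true when it has the color of the reference. Every proper coloring of the gadget satisfies the constraint. Conversely, every satisfying assignment, written in colors 0 and 1 with reference color 1, extends to a proper coloring.

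On the occurrences of each variable, place a bounded-degree graph with edge expansion at least 1. For each of its edges, force equal colors on the two occurrence terminals and on the two references. A copy of $K_4$ minus an edge does this for each pair.

The graph has bounded degree, has size proportional to the number of constraints, and is 3-colorable in the YES case. If a coloring has f monochromatic edges, at most f gadgets are improperly colored. By expansion, at most f occurrences disagree with the majority value of their variable. The majority assignment thus violates at most 2f constraints, so a constant gap remains.

To make the graph regular, take two copies and join corresponding vertices by the required number of parallel edges. Shifting the colors in the second copy preserves 3-colorability, and the gap falls by only a constant factor.

Give each vertex arising from the test $(z,c,g)$ the name of z. For an equality gadget, use one of its two tests. The configurations z of two tests sharing a variable are at most two moves apart. So adjacent names differ in at most $2m_0/\ell=m_0/L$ attributes. Each configuration names $2^{\ell^{O(1)}}$ vertices, which gives the bound on B. For fixed L there are boundedly many tokens, so the reduction takes polynomial time. This proves Theorem 5.2. ∎

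## 6. THE LOWER BOUND

Fix $0<\varepsilon<1/5$, let k be large, and put $g=(1-3\varepsilon)\tau$. By *polylog* we mean $\tau^{O_\varepsilon(1)}$. We start from a graph G of Theorem 5.2 with $L=k^4$, keeping the symbols Δ, γ, $m_0$ and B.

### 6.1 Nodes and Blocks

Consider the following game. Choose a vertex of G and two independent incident edges. Each prover properly colors the endpoints of one edge, and they win if they agree on the vertex.

Given strategies, color each vertex by the second prover's answer on a random incident edge. The expected fraction of monochromatic edges is at most twice the losing probability. So the value is at most $1-\gamma/2$ in the NO case.

Fix $q=2^s\ge1+1/\varepsilon$. Repeat the game $r=O_\varepsilon(\log\tau)$ times, so that its NO value is at most $\varepsilon/(4q^4\tau^2)$. The random choices of the repeated game are the edges of a regular bipartite multigraph on the questions. Split them into $(2\Delta)^r$ perfect matchings.

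Now use q provers $\omega\in\{0,1\}^s$, which we also number by $\mathbb Z_q$. Given s edges of this multigraph, prover ω receives the question on side $\omega_i$ of the i-th edge. The prover thus sees rs edges of G and has $d=6^{rs}$ possible answers.

A *node* is a triple (prover, question, answer), and Ω is the set of nodes. Each s-tuple of game edges defines a *block* of qd nodes. Within a block, the *projection* of a node is the coloring it gives to the rs chosen vertices. The s-tuples of matchings split the blocks into $D=(2\Delta)^{rs}$ *classes*, each of which partitions Ω. Both d and D are polylog.

For a block b and a function $x:[3]^{rs}\to\mathbb Z_q$, let $b_x$ consist of the nodes of b whose prover equals the value of x at their projection. Then $|b_x|=d$, and the sets $b_{x+j}$ for $j\in\mathbb Z_q$ partition b.

### 6.2 Points and Rows

Put $h=\lceil k/D\rceil$, so that $k\le Dh=(1+o(1))k$. A *point* is an element of $\Omega^h$. A *segment* in direction i lets coordinate i range over a block b and fixes the other coordinates.

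For each segment we will choose a function x. We then divide the segment into q *rows* of d points, according to the sets $b_{x+j}$. The rows will become the records of the table. Each point lies in exactly Dh rows, which form its *star*. The number of rows is $n=Dh|\Omega|^h/d$.

**LEMMA 6.1:** *In the YES case, the rows can be partitioned into stars, however the functions x are chosen.*

**Proof:** Fix a proper coloring of G. The answer in each node arises from it by a unique tuple $\pi\in S_3^{rs}$ of color permutations. In a block, the q nodes with a given π have the same projection, so exactly one lies in $b_x$. Number the tuples π by $\mathbb Z_d$. Every row then contains exactly one point whose h numbers sum to zero. Take the stars of these points. ∎

**LEMMA 6.2:** *The functions x can be chosen in polynomial time so that, in the NO case, every set Y of at most $gn/(Dh)$ points is disjoint from at least $k^{\varepsilon/2-1}n$ rows.*

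**Proof:** A random segment contains at most gq points of Y on average. So at least an ε/2 fraction of the segments contain at most $(1+\varepsilon)gq\le q\tau$ of them. Call these segments *light*.

A *collision* in a segment is a pair of points of Y whose varying nodes have different provers and equal projections. To bound the frequency of collisions, fix the direction, the other coordinates, and two provers. The provers are on opposite sides in one of the s games. Fix the other s−1 game edges as well.

Let each of the two provers give a random answer among those that yield a point of Y, if there is one. On a light segment with a collision between them, they win with probability at least $(q\tau)^{-2}$. Summing over pairs of provers, at most an ε/4 fraction of all segments are light and have a collision.

On a light segment without collisions, a row defined by a uniformly random x avoids Y with probability at least
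$$(1-1/q)^{(1+\varepsilon)gq}\ge e^{-(1+\varepsilon)^2g}\ge k^{\varepsilon-1}.$$
Thus random functions make at least an $(\varepsilon/4)k^{\varepsilon-1}$ fraction of the rows avoid Y in expectation.

We need one choice that works for all Y. A *box* is a product of h blocks from one class. It has $V=(qd)^h$ points and $hV/(qd)$ segments of that class, and each segment belongs to exactly one box.

Fix a subset of a box. Let X be the sum, over the segments of the box, of the fraction of their rows avoiding this subset. The summands are independent and lie in [0,1], so $Ee^{-X}\le e^{-EX/2}$. Therefore
$$\Pr[X<EX/2-V]\le e^{-V}.$$
There are only $2^V$ subsets, so some choice gives $X\ge EX/2-V$ for all of them. For fixed k, a box has bounded size, and we find this choice by exhaustive search.

Summing over the boxes, the fraction of rows avoiding Y is at least $(\varepsilon/8)k^{\varepsilon-1}-qd/h$. This exceeds $k^{\varepsilon/2-1}$ for large k. ∎

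### 6.3 Random Keys

We next define a random experiment that measures how many stars are needed to cover most of a group. Put
$$\lambda=\lceil\log_2(2kqd)\rceil,\qquad K=8Dq^2d\lambda,\qquad\rho=1/(4Kqd\lambda).$$

Number the positions within each block by [qd]. Independently switch each coordinate on with probability ρ, and let A be the set of coordinates switched on. For each $j\in A$, choose a uniform class $c_j$. Choose also a set $J_j\subseteq[qd]$ that contains each position independently with probability $1-1/d$.

The *key* of a point y is obtained as follows. For each $j\in A$, if the position of $y_j$ in its block of class $c_j$ lies in $J_j$, replace $y_j$ by that block.

A row in direction i is *active* if $i\in A$, its class is $c_i$, and its d positions lie in $J_i$. This has probability $\theta=\rho(1-1/d)^d/D$, and 1/θ is polylog. All points of an active row have the same key, which we call the key of the row.

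For a set F of rows, let Z(F) be the number of distinct keys of its active rows, and let $z(F)=E\,Z(F)$. A star has $Z\le1$.

**LEMMA 6.3:** *For every set F of at most 2k rows, there is a set of at most $(1+o(1))z(F)$ points that meets all but $\mathrm{polylog}\cdot z(F)$ rows of F.*

**Proof:** Let Y be the set of points lying in at least $K_0=\lceil D\tau/\theta\rceil$ rows of F. The rows of F through such a point have at least τ/θ directions. So one of them is active with probability at least $1-1/k$. The A-isolated members of Y have distinct keys, and (E1) gives
$$z(F)\ge(1-1/k-\rho\lambda)|Y|=(1-o(1))|Y| .$$

Among the rows of F that avoid Y, we can greedily choose a pairwise disjoint family $F'$ containing at least a $1/(dK_0)$ fraction of them. Put $f=|F'|$. Since $z(F)\ge z(F')$, it suffices to prove
$$z(F')\ge f\theta/(2qd^2).\tag{2}$$

Let P be the union of the segments of the rows in $F'$, so that $|P|\le qdf$. Call a point *popular* if it lies in the segments of more than K of these rows. There are at most $qdf/K=f/(8Dq\lambda)$ popular points.

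Discard a row if it contains a popular point, or if its segment contains two. Each point lies in at most one row of $F'$. At most Dq rows have a segment through a given point in a given direction. Applying (E2) to the set of popular points, we see that the number of discarded rows is at most
$$(1+Dq\lambda)f/(8Dq\lambda)\le f/4.$$

Call a remaining row in direction i *successful* if both of the following hold:

1. Every unpopular point of its segment is $(A\setminus\{i\})$-isolated in P.
2. The row is active, and the popular point of its segment, if any, has its position outside $J_i$.

An A-isolated point is also $(A\setminus\{i\})$-isolated. By (E1), the expected number of rows failing condition 1 is at most $K\rho\,qdf\lambda=f/4$. Condition 2 depends only on coordinate i. It is therefore independent of condition 1, and it has probability at least θ/d. So at least $f\theta/(2d)$ rows are successful in expectation.

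Suppose that a point $y'\in P$ has the key of a successful row. Then $y'$ agrees with that row outside A, and $y'_i$ lies in the row's block at a position in $J_i$. The point y of the row's segment with $y_i=y'_i$ is therefore unpopular, and it agrees with $y'$ outside $A\setminus\{i\}$. Condition 1 gives $y'=y$.

Thus every active row of $F'$ with this key meets the segment. By disjointness, there are at most qd such rows. This proves (2). ∎

### 6.4 The Table

Choose a representative point in each row. The record of the row has two kinds of attributes.

**Name attributes.** Orient the edges of G arbitrarily. The *locations* of a node are the tails of the rs edges in its question. The record contains the names of all hrs locations of its representative point, in hrs fields of $m_0$ attributes each.

Corresponding locations of two nodes in one block are at distance at most 2 in G. So the number of name attributes that vary on a star is at most
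$$2k\cdot2rs\cdot m_0/L\le m_0/k^2.$$

Call a group *compact* if at most $m_0/4$ attributes vary in each field. Call two nodes *close* if the names of corresponding locations always differ in at most $m_0/4$ attributes. A node is close to at most $qd(\Delta2^{m_0}B)^{rs}$ nodes.

Regard a node as a singleton set. Greedy coloring gives a map φ from nodes and blocks to $2^{k^{O(1)}}$ values, under which distinct objects containing close nodes get distinct values. The *hash* of a key applies φ to each coordinate. In a compact group, the representatives are pairwise close in every coordinate. Hence active rows with distinct keys have distinct hashes.

**Mark attributes.** Run the experiment of Section 6.3, and independently select each possible hash with probability $p=k^{-2}$. *Mark* the active rows whose hashes are selected. The corresponding attribute gives each marked row a symbol of its own, and gives all other rows 0. It varies on a group exactly when the group has a marked row.

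This event has probability at most p for a star. For a compact group F of at most 2k rows, it has probability
$$E\big[1-(1-p)^{Z(F)}\big]\ge(1-2/k)\,p\,z(F).$$

Whether an outcome marks a row depends only on the *type* of the row. The type lists its direction, class and positions. For each coordinate of the representative, it also lists the φ-values of the node and of its D blocks, and the node's positions in those blocks. There are $2^{k^{O(1)}}$ types, and hence $2^{k^{O(1)}}$ sets of at most 2k types.

By Hoeffding's inequality and a union bound, some list of $m_1=k^{O(1)}$ outcomes approximates the marking probability of every such set within p/k. For fixed k, exhaustive search finds this list in constant time. We use its outcomes as the mark attributes.

**Weights.** Repeat every name attribute $km_1$ times and every mark attribute $k^2m_0$ times. With $u=m_0m_1$, we obtain
$$\begin{aligned}
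a(F)&\le(1+2/k)u&&\text{if }F\text{ is a star},\\
a(F)&\ge ku/4&&\text{if }F\text{ is not compact},\\
a(F)&\ge\big((1-2/k)z(F)-1/k\big)u&&\text{if }F\text{ is compact and }k\le|F|\le2k .
\end{aligned}\tag{3}$$

Once k is large in terms of ε, every polylog quantity is at most k. All exponents written as O(1) are then absolute. So the table has at most $k^C$ attributes for an absolute constant C. Adding constant attributes gives any larger number.

**THEOREM 6.4:** *There is an absolute constant C with the following property. For every $\varepsilon>0$, every sufficiently large fixed k and every fixed $m\ge k^C$, it is NP-hard to approximate k-anonymity within $(1-\varepsilon)\ln k$ on tables with m attributes over an unrestricted alphabet.*

**Proof:** For fixed k and ε, the construction is deterministic and takes polynomial time. In the YES case, Lemma 6.1 and (3) give $OPT\le(1+2/k)un$.

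In the NO case, suppose that $OPT\le(1-4\varepsilon)\tau un$. Take an optimal partition with sizes in $[k,2k-1]$. It has at most n/k groups, and their total length is at most OPT/k. By (3), at most $4\tau n/k$ rows lie in groups that are not compact, and
$$\sum_{F\text{ compact}}z(F)\le(1-4\varepsilon+o(1))\tau n/k .$$

Apply Lemma 6.3 to each compact group, and let Y be the union of the resulting point sets. For large k,
$$|Y|\le(1-4\varepsilon+o(1))\tau n/k\le gn/(Dh).$$
Yet only $\mathrm{polylog}\cdot n/k$ rows avoid Y, which contradicts Lemma 6.2.

The optima in the two cases therefore differ by a factor greater than $(1-5\varepsilon)\ln k$ for large k. Rescaling ε completes the proof. ∎

## 7. CONCLUSION

Assuming P ≠ NP, the best polynomial-time ratio for k-anonymity with fixed k and an unrestricted alphabet is $(1+o(1))\ln k$ as k grows. The threshold is the same for every fixed number $m\ge k^C$ of attributes. The greedy itemset algorithm misses it by a factor $2+o(1)$, and a different use of the same itemsets attains it.

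Our results are asymptotic, and we have not compared the algorithms experimentally. They leave open the second-order term, and the exact threshold when m is small compared with k.

## 8. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Anonymizing tables. In *ICDT*, 2005.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36(4), 2006.

[4] P. Bonizzoni, G. Della Vedova, and R. Dondi. The k-anonymity problem is hard. arXiv:0707.0421.

[5] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. On the complexity of the k-anonymization problem. arXiv:1004.4729.

[6] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 43(1), 1986.

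[7] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] U. Feige, M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32(1), 2002.

[10] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1(3), 1976.

[11] A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. In *ESA*, 2007.

[12] M. Haimovich and A. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.*, 10(4), 1985.

[13] B. Kenig and T. Tassa. A practical approximation algorithm for optimal k-anonymity. *Data Min. Knowl. Discov.*, 25(1), 2012.

[14] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2), 1978.

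[15] J.-H. Lin and J. S. Vitter. ε-Approximations with minimum packing constraint violation. In *STOC*, 1992.

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.

[17] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

[18] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[19] H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[21] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In *FOCS*, 2021. arXiv:2101.02854.

[22] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.
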